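# Approximating Boolean Tensors in Polynomial Time with Quasi-Polynomially Many Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boolean tensor factorization is difficult largely because the components can overlap. We show that unrestricted overlap can be handled in polynomial time if more components are allowed. Given a binary tensor of fixed order and Boolean rank $k$, our randomized algorithm finds a Boolean CP decomposition with $(k/\eta)^{O(\log(k/\eta))}$ components whose error is at most $\eta$ times the number of ones. Both $k$ and $\eta$ are part of the input. On arbitrary binary data the error is within a factor $O(k\log(1/\eta))$ of the best rank-$k$ error, plus the same additive term. As a by-product we obtain, for every fixed $\varepsilon$, non-negative CP decompositions with $k^{O(\log k)}$ components whose relative Frobenius error is within $\varepsilon$ of the rank-$k$ optimum. For the tiling version of our guarantee, polynomially many components do not suffice, assuming the Small Set Expansion Hypothesis and that NP has no randomized quasi-polynomial algorithms.

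## 1 Introduction

A Boolean CP decomposition describes a binary tensor as a union of rank-1 patterns. Metzler and Miettinen (2015) identified the overlap between these patterns as a main source of computational hardness. They removed it by partitioning one mode, and they argued that errors which are small compared to the data should be tolerated. Their algorithm is built on a subroutine for binary rank-1 decompositions.

This raises a question: once small errors are tolerated, must we still give up the overlap? The obstacle is easy to describe. Sampling can find a rank-1 pattern with a $\gamma$ fraction of zeros, in time exponential in $1/\gamma$. When $k$ patterns overlap, the next pattern may cover new ones in only a $1/k$ fraction of its cells. We then need $\gamma<1/k$, and the running time becomes exponential in $k$. To our knowledge, even for matrices, all earlier methods that guarantee a small error on every input of Boolean rank $k$ are exponential in a power of $k$, in time or in the number of components.

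We reduce this cost to quasi-polynomial, with no assumption on the factors or on the density of the data. The results are stated in Section 3 and reduced to a rank-1 problem in Section 4. Section 5 solves that problem by alternating between a convex program and a random restriction of one mode. The analysis adapts the spectral positivity argument of Kelley and Meka (2023).

The results are theoretical, and the hidden constants are very large. For an $n$-by-$n$ matrix, our bound on the number of components is below the trivial bound $n$ when $k/\eta\le 2^{c\sqrt{\log n}}$ for a constant $c>0$. Exponential methods reach only polylogarithmic $k$.

## 2 Preliminaries

The order $d\ge2$ is fixed. A tensor is a function on the set of *cells* $V=V_1\times\dots\times V_d$. For a binary tensor $X$, the number of ones is $|X|$. For a real tensor $W$ and a set $R$ of cells, $W(R)=\sum_{c\in R}W(c)$.

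A *box* is a set $S=S_1\times\dots\times S_d$ with $S_j\subseteq V_j$. Replacing $S_j$ by $U$ gives the box $S[j,U]$, and $S[j,\{x\}]$ is a *slice* of $S$. A Boolean CP decomposition is a list of boxes and represents their union. The *Boolean rank* of $X$ is the least number of boxes whose union is its set of ones. A *tile* is a box without zeros.

We write $\boxtimes$ for the outer product and $\mathbb E_S$ for the average over $S$. The norm $\|\cdot\|_q$ uses averages, whereas the Frobenius norm $\|\cdot\|_F$ and the inner product $\langle\cdot,\cdot\rangle$ use sums. Logarithms are binary. We abbreviate $x^{O(\log x)}$ by $\operatorname{qp}(x)$. Hidden constants depend only on $d$ and, where it appears, $\varepsilon$.

We use two elementary facts.

**(F1)** If $T'\subseteq T$ are boxes, then $T\setminus T'$ is a disjoint union of at most $d$ boxes.

**(F2)** If $h_j:T_j\to[0,L]$, then $h_1\boxtimes\dots\boxtimes h_d$ is $L^d$ times a convex combination of indicators of sub-boxes of $T$. To see this, threshold each $h_j$ at an independent uniform level in $[0,L]$.

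## 3 Problem Definitions and Results

### 3.1 General Problem

For a list $\mathcal R$ of boxes, let $\operatorname{miss}(\mathcal R)$ be the number of ones of $X$ that it leaves uncovered. Let $\operatorname{spill}(\mathcal R)$ be the number of zeros that it covers, *counted once for every box containing them*. The reconstruction error is at most $\operatorname{miss}(\mathcal R)+\operatorname{spill}(\mathcal R)$.

**Problem 1** (Bicriteria Boolean CP). Given a binary tensor $X$, an integer $k\ge1$, and a rational $\eta\in(0,1/2]$, find a short list of boxes that competes with every list of $k$ boxes, up to an additive error $\eta|X|$.

**Theorem 1.** *For each of the following two guarantees there is a randomized polynomial-time algorithm that returns a list $\mathcal R$ of at most $\operatorname{qp}(k/\eta)$ boxes and meets the guarantee with probability at least $2/3$.*

*(a) For every list $\mathcal T$ of at most $k$ boxes,*
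$$\operatorname{miss}(\mathcal R)+\operatorname{spill}(\mathcal R)\le\operatorname{miss}(\mathcal T)+2\lceil\log(4/\eta)\rceil\operatorname{spill}(\mathcal T)+\eta|X|.$$

*(b) We have $\operatorname{spill}(\mathcal R)\le\eta|X|$, and $\operatorname{miss}(\mathcal R)\le\operatorname{miss}(\mathcal T)+\eta|X|$ for every list $\mathcal T$ of at most $k$ tiles.*

If $X$ has Boolean rank at most $k$, part (a) gives error at most $\eta|X|$. For arbitrary $X$ with optimal rank-$k$ error $\mathrm{OPT}$, it gives error at most $2k\lceil\log(4/\eta)\rceil\mathrm{OPT}+\eta|X|$. The factor $k$ disappears when we compare against disjoint boxes, as in Boolean CP clustering, although our output need not be a clustering.

The same technique applies to non-negative decompositions, that is, to sums of outer products of non-negative vectors.

**Theorem 2.** *Fix a rational $\varepsilon\in(0,1]$. Given a non-negative rational tensor $X$ and $k\ge2$, a randomized polynomial-time algorithm returns a non-negative CP decomposition $Y$ with at most $\operatorname{qp}(k)$ components such that, with probability at least $2/3$,*
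$$\|X-Y\|_F\le\|X-Y^*\|_F+\varepsilon\|X\|_F$$
*for every $Y^*$ of non-negative rank at most $k$.*

### 3.2 The Rank-1 Problem

Finding the most similar binary rank-1 tensor amounts to maximizing $W(R)$ over boxes, where $W$ is $+1$ on the ones and $-1$ on the zeros. We allow general weights and add a small slack.

**Problem 2** (Rank-1 decomposition with slack $\varepsilon$). We are given a rational $\alpha\in(0,1/2]$ and a rational tensor $W$ with $W\le1$ and $\mathbb E_VW^2\le1$. Some box $T$ has $W(T)\ge\alpha|V|$. Find a box $R$ with large $W(R)+\varepsilon A(R)$, where $A=\operatorname{abs}(W)$ is the entrywise absolute value.

**Theorem 3.** *Fix a rational $\varepsilon\in(0,1]$. In time $\operatorname{qp}(1/\alpha)$ times a polynomial in the input size, a randomized algorithm for Problem 2 finds, with probability at least $1/2$, a box $R$ with*
$$W(R)+\varepsilon A(R)\ge|V|/\operatorname{qp}(1/\alpha).$$

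The conclusion can be checked, so repetition makes the failure probability exponentially small. In Section 4 we therefore assume that all calls succeed.

## 4 Solving the Factorization Problems

### 4.1 The Algorithm

We first adapt Theorem 3 to sparse data.

**Lemma 1.** *Let $P$ be a set of ones of $X\neq0$, and let $\lambda,\gamma\in(0,1/2]$. Let $W$ be $\lambda$ on $P$, $0$ on the other ones, and $-1$ on the zeros. If some box has weight at least $\gamma|X|$, then in time $\operatorname{qp}(1/\gamma)$ times a polynomial we can find a box $R$ that has at most $2\lambda|P\cap R|$ zeros and satisfies $|P\cap R|\ge|X|/\operatorname{qp}(1/\gamma)$.*

*Proof.* Let $T$ have maximum weight. Each of its slices has non-negative weight, and hence at least as many ones as zeros. Thus $\gamma|X|\le|T|\le2|X|$.

Call the number of ones in $V[j,\{x\}]$ the degree of $x$. Every $x\in T_j$ has degree at least $|T|/(2|T_j|)$. Let $S_j$ consist of all indices with at least this degree. Then $|S_j|\le2|T_j|/\gamma$, so
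$$\gamma|X|\le|S|\le2(2/\gamma)^d|X|,\qquad W(T)\ge(\gamma/2)^{d+1}|S|.$$

At most $|V|$ non-empty boxes are defined by degree thresholds. Apply Theorem 3 inside each of them, with $\varepsilon=1/3$ and $\alpha=(\gamma/2)^{d+1}$. If the best box $R$ found has $z$ zeros, then
$$\tfrac43\lambda|P\cap R|-\tfrac23z\ge|X|/\operatorname{qp}(1/\gamma).$$
Both claims follow. ∎

Our algorithm is greedy and gradually raises the price it will pay for a one.

> **Algorithm 1.** Input: $X$, prices $\lambda_1,\dots,\lambda_I$, and $\gamma$.
>
> 1. Let $\mathcal R$ be empty.
> 2. For $i=1,\dots,I$: apply Lemma 1 with $\lambda=\lambda_i$ and with $P$ the currently uncovered ones, and add the box to $\mathcal R$. Repeat until no box with the stated properties is returned.
> 3. Return $\mathcal R$.

*Proof of Theorem 1.* Assume $X\ne0$. Algorithm 1 adds at most $\operatorname{qp}(1/\gamma)$ boxes. Let $r_i$ be the number of uncovered ones after phase $i$, with $r_0=|X|$. When phase $i$ ends, every box has weight below $\gamma|X|$. Summing over the boxes of $\mathcal T$ gives
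$$\lambda_i\,(r_i-\operatorname{miss}(\mathcal T))\le\operatorname{spill}(\mathcal T)+k\gamma|X|.\tag{1}$$
Phase $i$ adds at most $2\lambda_i(r_{i-1}-r_i)$ to the spill. A single phase with $\lambda_1=\eta/2$ and $\gamma=\eta^2/(2k)$ therefore proves (b).

For (a), let $I=\lceil\log(4/\eta)\rceil$, $\lambda_i=2^{i-1-I}$, and $\gamma=\eta/(4Ik)$. Then
$$\operatorname{miss}(\mathcal R)+\operatorname{spill}(\mathcal R)\le r_I+\sum_{i\le I}2\lambda_i(r_{i-1}-r_i)=2\lambda_1|X|+\sum_{i<I}2\lambda_ir_i.$$
Now apply (1), using $\sum_{i<I}2\lambda_i\le1$, $2\lambda_1\le\eta/2$, and $2Ik\gamma=\eta/2$.

The running time is $\operatorname{qp}(k/\eta)$ times a polynomial. If that factor exceeds $|V|$, we instead return each one as a separate box. The time is thus always polynomial. ∎

### 4.2 Non-Negative Decompositions

**Lemma 2.** *Let $\|W\|_F\le1$ and $\gamma\in(0,1/2]$. Suppose that $\langle W,Z^*\rangle\ge\gamma$ for a non-negative rank-1 tensor $Z^*$ of unit norm. In time $\operatorname{qp}(1/\gamma)$ times a polynomial we can find a non-negative rank-1 tensor $Z\ne0$ with*
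$$\langle W+\varepsilon\operatorname{abs}(W),Z\rangle\ge\|Z\|_F/\operatorname{qp}(1/\gamma).$$

*Proof.* We first even out the slices. For $x\in V_j$, let $W_x$ be the corresponding slice of $W$, and let $r_x=\lfloor\sqrt{|V_j|}\,\|W_x\|_F\rfloor+1$. Replace $x$ by $r_x^2$ copies, and divide the entries of each copy by $r_x$. Doing this in all modes defines a linear isometry $W\mapsto\widetilde W$. It commutes with $\operatorname{abs}$, and both it and its adjoint preserve non-negative rank-1 tensors.

Mode $j$ now has $N_j\le4|V_j|$ indices, and its slices in $\widetilde W$ have squared norm at most $4/N_j$. Put $N=\prod_jN_j$ and $M=4d/\gamma$.

Write $\widetilde Z^*$ as an outer product of non-negative unit vectors, and set the entries above $M/\sqrt{N_j}$ in the $j$th vector to zero. This affects at most $N_j/M^2$ indices. By Cauchy–Schwarz, it lowers the inner product with $\widetilde W$ by at most $2/M$ per mode, leaving at least $\gamma/2$. By (F2), some box has $\widetilde W(T)\ge\gamma\sqrt N/(2M^d)$.

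Let $w=\lfloor\sqrt N\rfloor\widetilde W$ and $b=\gamma/(8M^d)$, so that $\mathbb Ew^2\le1$ and $w(T)\ge2bN$. The tensor $W'=\min(bw,1)$ satisfies $W'\ge bw-b^2w^2$, and hence $W'(T)\ge b^2N$. Apply Theorem 3 to $W'$ with $\alpha=b^2$. As $y\mapsto y+\varepsilon|y|$ is monotone, the resulting box satisfies
$$(\widetilde W+\varepsilon\operatorname{abs}\widetilde W)(R)\ge\sqrt N/\operatorname{qp}(1/\gamma).$$
Let $Z$ be the image of $\mathbf 1_R$ under the adjoint. Its norm is at most $\sqrt N$. ∎

*Proof of Theorem 2.* Assume $X\ne0$, and scale it so that $1/2\le\|X\|_F\le1$. Maintain a list of non-negative rank-1 tensors, initially empty, and let $Y$ be the projection of $X$ on their cone. The residual $D=X-Y$ satisfies $\langle D,Y\rangle=0$ and $\|D\|_F\le\|X\|_F$.

Suppose that $\|D\|_F>\|X-Y^*\|_F+\varepsilon\|X\|_F$. Then $\|Y^*\|_F\le2\|X\|_F$, and
$$\langle D,Y^*\rangle=\|D\|_F^2-\langle D,X-Y^*\rangle\ge\varepsilon\|D\|_F\|X\|_F.$$
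Thus $W=\frac12(D-\frac\varepsilon4\operatorname{abs}D)$ has $\|W\|_F\le1$ and $\langle W,Y^*\rangle\ge\varepsilon^2/16$. The components of $Y^*$ are non-negative, so each has norm at most $2$. Lemma 2 therefore applies with $\gamma=\varepsilon^2/(32k)$ and slack $\varepsilon/8$.

Since $W+\frac\varepsilon8\operatorname{abs}W\le D/2$, we obtain $Z$ with $\langle D,Z\rangle\ge\|Z\|_F/\operatorname{qp}(k)$. Adding $Z$ to the list lowers $\|D\|_F^2$ by at least $1/\operatorname{qp}(k)$. We stop when no such $Z$ is found, which happens within $\operatorname{qp}(k)$ steps.

The entries of each $Z$ have $O(\log|V|)$ bits, so each projection is a convex quadratic program of size polynomial in the input and the list. If $\operatorname{qp}(k)$ exceeds $|V|$, we return $X$ cell by cell. ∎

### 4.3 On the Number of Components

**Theorem 4.** *Assume the Small Set Expansion Hypothesis and that NP has no randomized quasi-polynomial-time algorithms. Then, even for $d=2$ and $k=1$, no randomized quasi-polynomial-time algorithm meets guarantee (b) with $\eta^{-O(1)}$ boxes.*

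*Proof.* Under the hypothesis, the following is NP-hard for every $\delta_0>0$ (Manurangsi 2017, Lemma 9). Given a bipartite graph with $n$ vertices per side, distinguish whether it has a biclique with $(1/2-\delta_0)n$ vertices per side or none with $\delta_0n$ vertices per side.

Suppose that $\eta^{-c}$ boxes suffice, and take $\delta_0=2^{-10c-8}$ and $n$ large. Let $X$ be the $t$th Kronecker power of the biadjacency matrix, where $t=\lceil\log n\rceil$, and let $\eta=n^{-10}$.

In the first case, $X$ has a tile of size at least $9^{-t}|V|\ge n^{-4}|V|$, so the output covers at least $n^{-4}|V|/2$ cells. Its boxes of size at least $n^{-10c-4}|V|/4$ then have total size at least $n^{-4}|V|/4$. Hence one of them has at most a $4n^{-6}$ fraction of zeros.

In the second case, take any box $R$ with such a small fraction of zeros, and a uniform cell of $R$. In each of the $t$ coordinates this gives a left and a right vertex, independently. Call a vertex frequent if it has probability at least $n^{-2}$. The frequent vertices of a coordinate form a biclique, because $n^{-4}>4n^{-6}$. One side therefore has fewer than $\delta_0n$ of them, and its entropy is at most $1+\log(\delta_0n)+(\log n)/n\le\log(4\delta_0n)$. Subadditivity of entropy gives
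$$|R|\le(4\delta_0)^t|V|\le n^{-10c-6}|V|.$$
Inspecting the output thus distinguishes the two cases in quasi-polynomial time. ∎

## 5 Binary Rank-1 Decompositions

### 5.1 The Algorithm

It remains to prove Theorem 3. We maintain a box $S$ that contains a good but unknown sub-box, and we compute the flattest solution of a convex relaxation on $S$. If that solution is nearly constant, a slightly trimmed $S$ is the box we want. Otherwise we use it to sample a smaller $S$ in which the unknown box is denser.

**Parameters.** The following constants are chosen in order and depend only on $d$ and $\varepsilon$.

- $\delta=\varepsilon/(60d)$, and $\theta$ is the reciprocal of an integer with $22d\sqrt\theta\le\delta$.
- $\tau=\theta^4$, $\kappa=\tau/(64d)$, and $L=8/\kappa$.
- $\beta$ is the reciprocal of an integer such that $\iota:=4d^2\sqrt\beta\le\delta/(4L^d)$.
- $C\ge4$ is an integer with $(1+\kappa/2)^C\ge L^4$.

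Next put $a=\alpha^{2/\beta}$, $B=2L/a$, and $\xi=\tau^2/(320dB^{2d})$. Let $\ell$ be the least positive even integer such that, with $q=\ell/\theta$,
$$6a^{-C}2^{-\ell/4}\le\delta a/2\quad\text{and}\quad\xi^{1/q}\ge1-\kappa/2.\tag{2}$$
Finally, let $Q=4dq$. All of $\ell$, $q$, and $Q$ are $O(\log(1/\alpha))$.

**The convex program.** For a non-empty box $S$, let $\mathcal G(S)$ consist of the matrices $G$ on $S\times S$ that are entrywise non-negative, positive semidefinite, of mean $1$, and *swap-invariant*. The last condition means that $G(c,c')$ does not change when $c_j$ and $c'_j$ are exchanged, for any $j$.

Write $F(c)=\mathbb E_{c'\in S}G(c,c')$, and let $m_j(x)$ be the mean of $F$ on the slice $S[j,\{x\}]$. For $p>0$ define
$$\operatorname{pen}(G)=\max\Big\{0,\ \ \frac\varepsilon4-\frac1p\,\mathbb E_S\big[(W+\tfrac\varepsilon2A)F\big],\ \ \max_{j,\,U\subseteq S_j}\mathbb E_S\big[(A/p-2)F\,\mathbf 1_{S[j,U]}\big]-\delta\Big\},$$
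$$\Psi(G)=\mathbb E\,G^q+\frac{q2^q}{\delta}\operatorname{pen}(G).$$

The function $\Psi$ is convex. It is also easy to evaluate, since the best $U$ consists of the slices with positive contribution. The set $\mathcal G(S)$ has entries in $[0,|S|^2]$. Within its affine hull it contains a ball of radius $1/2$, centred at the normalized sum of the identity and the all-ones matrix.

The ellipsoid method (Grötschel et al. 1988, Section 4.3) minimizes a convex function over such a body to additive accuracy $\zeta$, in time polynomial in the input size and $\log(1/\zeta)$. Moving the result slightly towards the centre makes it exactly feasible. We use $\zeta=\tau^2/(4M)$ with $M=q^2|S|^{2q}$.

To control large negative weights, let $\sigma(S)=\mathbb E_SW^2$, and define the *heavy* indices by
$$H_j=\{x\in S_j:\sigma(S[j,\{x\}])>L^4\sigma(S)\}.$$

> **Algorithm 2.** Start with $S=V$, and perform $r=\lfloor\log(1/a)/\log(1+\kappa/2)\rfloor+1$ rounds of the following steps.
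>
> 1. Choose $p$ uniformly among the powers of two in $[a/2,a^{-C}]$.
> 2. Find $G\in\mathcal G(S)$ minimizing $\Psi$ to accuracy $\zeta$.
> 3. Record the box $R$ with sides $R_j=\{x\in S_j:|m_j(x)-1|\le\theta\}$.
> 4. Let $\nu=G^q/\mathbb E\,G^q$. Draw $\omega\in S\times S$ with density $\nu$, and draw $t$ uniformly from $(0,\nu(\omega)]$.
> 5. Choose one of the $2d$ coordinates $i$ of $\omega$ uniformly, and let $j$ be its mode. Let $U$ be the set of $x\in S_j$ such that $\nu\ge t$ after replacing $\omega_i$ by $x$.
> 6. Replace $S$ by $S[j,H_j]$ or by $S[j,U\setminus H_j]$, each with probability $1/2$. Stop if it is empty.
>
> Return the recorded box with the largest $W(R)+\varepsilon A(R)$.

Powers of $G$ are entrywise. Only the position of $t$ among the values of $\nu$ matters, so all random choices are discrete.

### 5.2 Flat Solutions

The next lemma is a semidefinite, $d$-way version of an argument of Kelley, Lovett, and Meka (2024, Theorem 2.8). Its exceptional set is exponentially small in $\ell$, which is the source of our improvement over sampling.

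**Lemma 3.** *Let $G\in\mathcal G(S)$ satisfy $\|G\|_q\le1+\tau$, and let $R$ be as in step 3. Then*

*(i) $\mathbb E_S[F\,\mathbf 1_{S[j,S_j\setminus R_j]}]\le\theta$ for every $j$;*

*(ii) $|F-1|\le\delta$ on all but a $2^{-\ell}$ fraction of $R$.*

*Proof.* We have $\mathbb Em_j=1$ and $\|m_j\|_2\le1+\tau$, so $\mathbb E(m_j-1)^2\le3\theta^4$. Thus $S_j\setminus R_j$ has relative size at most $3\theta^2$ and carries $m_j$-mass at most $3\theta^2+3\theta^3\le\theta$. This proves (i), and it shows that $|R|\ge|S|/2$.

Write $G(c,c')=\langle e_c,e_{c'}\rangle$. For a set $J$ of modes, let $e_J(c)$ be the average of $e_{c'}$ over the cells $c'\in S$ that agree with $c$ on $J$. The vector $e=e_\emptyset$ has unit length. The kernel $\langle e_J(c),e_J(c')\rangle$ is a conditional expectation of $G$. Its $q$-norm on $R\times R$ is therefore at most
$$4^{1/q}(1+\tau)\le1+2\theta.\tag{3}$$

Let $F_j(c)=\langle e_{\{1,\dots,j\}}(c),e\rangle$, so that $F_0=1$ and $F_d=F$. Swap-invariance in mode $j$ gives
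$$F_j-F_{j-1}=\langle u,w\rangle,\qquad u=e_{\{j\}}-e,\qquad w=e_{\{1,\dots,j-1\}}.$$
For the rest of the proof, averages are over $R$ or $R\times R$. Consider the kernel
$$K(c,c')=\langle u(c),u(c')\rangle=\langle e_{\{j\}}(c),e_{\{j\}}(c')\rangle-m_j(c_j)-m_j(c'_j)+1.$$
By (3) and the definition of $R_j$, we have $\|1+K\|_q\le1+4\theta$. All moments $\mathbb EK^i=\|\mathbb Eu^{\otimes i}\|^2$ are non-negative, so
$$(q/\ell)^\ell\,\mathbb EK^\ell\le\binom q\ell\mathbb EK^\ell\le\mathbb E(1+K)^q\le\exp(4\ell).$$
Hence $\|K\|_\ell\le55\theta$.

The vectors $u$ and $w$ depend on disjoint coordinates and so are independent. By Cauchy–Schwarz and (3),
$$\mathbb E\langle u,w\rangle^\ell=\langle\mathbb Eu^{\otimes\ell},\mathbb Ew^{\otimes\ell}\rangle\le(55\theta)^{\ell/2}\,2^{\ell/2}.$$
Summing over $j$ gives $\|F-1\|_\ell\le11d\sqrt\theta\le\delta/2$. Markov's inequality proves (ii). ∎

### 5.3 Sampling a Restriction

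Steps 4 and 5 use slice sampling (Neal 2003). We show that they turn a correlation with an unknown rank-1 tensor into a gain in a single mode.

**Lemma 4.** *For each coordinate $i=1,\dots,2d$, let $g_i$ be a function of $\omega_i$ with values in $[0,B]$ and mean $1$. Suppose that*
$$\mathbb E_{S\times S}\Big[\nu^{1-1/q}\prod_ig_i\Big]\ge1+\tau/2.$$
*Then, with probability at least $\xi/d$, steps 4 and 5 produce $i$, $j$, and $U$ such that*
$$(\mathbb E_Ug_i)\,(|U|/|S_j|)^{1/Q}\ge1+\kappa.$$

*Proof.* Let $U_i$ be the set obtained when coordinate $i$ is chosen, and let $s_i$ be its relative size. The pair $(\omega,t)$ has density $\mathbf 1[0<t\le\nu(\omega)]$ with respect to the product of the uniform and Lebesgue measures. Consequently $(\omega_{-i},t)$ has density $s_i$, and given this pair, $\omega_i$ is uniform on $U_i$.

Taking expectations over the sampled pair, define
$$M_i=\mathbb E\Big[\mathbf 1[t\ge\xi]\prod_{h\le i}\big(g_h(\omega_h)\,t^{-1/(2dq)}\big)\Big].$$
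Then $M_0\le1$. Integrating over $t$ gives
$$M_{2d}\ge\mathbb E_{S\times S}\Big[(\nu^{1-1/q}-\xi^{1-1/q})\prod_ig_i\Big]\ge1+\tau/2-\sqrt\xi\ge1+\tau/4.$$

Put $Y_i=t^{-1/(2dq)}\,\mathbb E_{U_i}g_i$, and let $\mathcal E_i$ be the event that $t\ge\xi$ and $Y_i>1+2\kappa$. Conditioning on $(\omega_{-i},t)$ replaces the last factor in $M_i$ by $Y_i$. As $\xi^{-1/q}\le2$,
$$M_i\le(1+2\kappa)M_{i-1}+2B^{2d}\Pr[\mathcal E_i].$$
Since $(1+2\kappa)^{2d}\le1+\tau/8$, it follows that
$$1+\tau/4\le(1+\tau/8)\Big(1+2B^{2d}\sum_i\Pr[\mathcal E_i]\Big).$$
Some $i$ therefore has $\Pr[\mathcal E_i]\ge\tau/(40dB^{2d})\ge4\xi$. Moreover,
$$\Pr[s_i<\xi^2/t^2]\le\int_0^\infty\min(1,\xi^2/t^2)\,dt=2\xi.$$
So with probability at least $2\xi$, both $\mathcal E_i$ and $s_i\ge\xi^2/t^2$ hold. In that case (2) gives
$$(\mathbb E_{U_i}g_i)\,s_i^{1/Q}\ge Y_i\,\xi^{1/(2dq)}\ge(1+2\kappa)(1-\kappa/2)\ge1+\kappa.$$
This coordinate is chosen with probability $1/(2d)$. ∎

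### 5.4 The Unknown Box

We measure the value of a box by
$$v(T)=\max_{t\ge0}\big(2tW(T)-t^2A(T)\big).$$
It equals $W(T)^2/A(T)$ if $W(T)>0$, and it is $0$ otherwise. In particular $v(T)\le\min(|T|,A(T))$. Let
$$\mu(S)=\max_{\emptyset\ne T\subseteq S}|T|\,\big(v(T)/|T|\big)^{1/\beta},$$
where the maximum is over boxes and $\mu(\emptyset)=0$. The large exponent forces the maximizer to be nearly homogeneous.

**Lemma 5.** *Let $T$ attain $\mu(S)>0$. There are functions $f_j:T_j\to[0,\infty)$ of mean $1$ such that the following hold, with $\psi_j(U)=|T_j|^{-1}\sum_{x\in U\cap T_j}f_j(x)$.*

*(i) $\mu(S[j,U])\ge\psi_j(U)\,\mu(S)$ for all $U\subseteq S_j$.*

*(ii) $\mathbb E_{T_j}\min(f_j,L)\ge1-1/L$.*

*(iii) Every box $T'\subseteq T$ of size $\varphi|T|$ has $|A(T')-\varphi A(T)|\le\iota A(T)$ and $W(T')\ge-\iota A(T)$.*

*Proof.* Let $t=W(T)/A(T)$, $W^*=2tW-t^2A$, and $v=v(T)=W^*(T)=t^2A(T)$. By the choice of $T$, every sub-box $T'$ of size $\varphi|T|$ satisfies
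$$W^*(T')\le v(T')\le\varphi^{1-\beta}v\le\big((1-\beta)\varphi+\beta\big)v.\tag{4}$$
Define $f_j$ by
$$W^*(T[j,\{x\}])=\big(1-\beta+\beta f_j(x)\big)\,v/|T_j|.$$
Its mean is $1$. Applying (4) to the complement of the slice shows that $f_j(x)\ge0$.

(i) Let $T'=T[j,U\cap T_j]$ have size $\varphi|T|$, and put $\psi=\psi_j(U)$. We may assume $\psi>0$. The AM–GM inequality gives
$$v(T')\ge W^*(T')=\big((1-\beta)\varphi+\beta\psi\big)v\ge\varphi^{1-\beta}\psi^\beta v.$$
Substituting $T'$ in the definition of $\mu$ proves the claim.

(ii) In the same notation, (4) and AM–GM give
$$(1-\beta)\varphi+\beta\psi\le\varphi^{1-\beta}\le(1-2\beta)\varphi+2\beta\sqrt\varphi,$$
so $\psi\le2\sqrt\varphi$. For $U=\{f_j>L\}$, the mass lost by capping is $\psi-L\varphi\le2\sqrt\varphi-L\varphi\le1/L$.

(iii) By (4) and (F1), $W^*(T')\ge(\varphi-d\beta)v$. Hence
$$W(T')\ge W^*(T')/(2t)\ge-d\beta W(T)/2\ge-\iota A(T).$$
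Let $s=\sqrt\beta$. Using $(1-s)t$ in the definition of $v(T')$ gives
$$(1-s)W^*(T')+s(1-s)t^2A(T')\le(\varphi+\beta)v.$$
Together with the lower bound on $W^*(T')$, this yields
$$\frac{A(T')}{A(T)}\le\frac{\varphi+(d+1)s}{1-s}\le\varphi+4ds.$$
The lower bound $\varphi-4d^2s$ follows from (F1). ∎

### 5.5 Progress in One Round

Define the potential
$$\Phi(S)=\frac{\mu(S)}{|S|}\Big(\frac{|S|}{|V|}\Big)^{1/Q}\le1.$$
Call $S$ *promising* if $\Phi(S)\ge a$ and $\sigma(S)\le(\Phi(S)/a)^C$.

**Lemma 6.** *If a round starts with a promising $S$, then with probability at least $\alpha^{O(1)}$ one of the following happens.*

1. *The recorded box satisfies $W(R)+\varepsilon A(R)\ge\varepsilon a^{Q+1}|V|/16$.*
2. *The new box $S'$ is promising, and $\Phi(S')\ge(1+\kappa/2)\Phi(S)$.*

*Proof.* Let $T$, $f_j$, and $\psi_j$ be as in Lemma 5. The potential is the product of $|T|/|S|$, $(v(T)/|T|)^{1/\beta}$, and $(|S|/|V|)^{1/Q}$. Each factor is at most $1$, so each is at least $a$. Also $\sigma(S)\le a^{-C}$. The number $p_0=A(T)/|T|$ therefore satisfies
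$$a\le v(T)/|T|\le p_0\le\sqrt{\sigma(S)/a}\le a^{-C}.$$
By Lemma 5(i), restricting mode $j$ to a non-empty set $U$ of relative size $s$ gives
$$\Phi(S[j,U])/\Phi(S)\ge\psi_j(U)\,s^{-1+1/Q}.\tag{5}$$

*Heavy indices.* Suppose that $\psi_j(H_j)\ge1/L$ for some $j$. The set $H_j$ has relative size $s<L^{-4}$, and with probability $1/(2d)$ we move to $S[j,H_j]$. By (5), $\Phi$ grows by a factor of at least $s^{-1/2}/L\ge s^{-1/4}\ge L$, while $\sigma$ grows by a factor of at most $1/s$. As $C\ge4$, outcome 2 holds.

From now on assume that $\psi_j(H_j)<1/L$ for all $j$. Assume also that $p\le p_0<2p$, which has probability $\Omega(1/\log(1/\alpha))$.

*A solution without penalty.* Let $h_j=\min(f_j,L)$ on $T_j\setminus H_j$, and let $h_j=0$ elsewhere on $S_j$. By Lemma 5(ii), $\mathbb E_{T_j}h_j\ge1-2/L$. The product of these $d$ means is at least $1/2$. Define
$$g_j=h_j/\mathbb E_{S_j}h_j,\qquad F^*=g_1\boxtimes\dots\boxtimes g_d,\qquad G^*(c,c')=F^*(c)F^*(c').$$
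Then $0\le g_j\le2L/a=B$ and $G^*\in\mathcal G(S)$. By (F2), Lemma 5(iii), and $2\iota L^d\le\delta/2$, we have for all $j$ and $U$
$$\mathbb E_S[WF^*]\ge-\tfrac\delta2p_0,\qquad\Big|\mathbb E_S\big[(A-p_0)F^*\mathbf 1_{S[j,U]}\big]\Big|\le\tfrac\delta2p_0.$$
It follows that $\mathbb E_S[(W+\frac\varepsilon2A)F^*]\ge(\varepsilon/2-\delta)p_0\ge\varepsilon p/4$ and $\mathbb E_S[(A-2p)F^*\mathbf 1_{S[j,U]}]\le\delta p$. Thus $\operatorname{pen}(G^*)=0$.

Let $G$ be the computed solution, and put $\rho=\|G\|_q\ge1$.

*Case 1: $\rho\le1+\tau$ and $\operatorname{pen}(G)\le\delta$.* The bound on the penalty and Lemma 3(i) give
$$\mathbb E_S[(W+\tfrac\varepsilon2A)F]\ge(\varepsilon/4-\delta)p,\qquad\mathbb E_S[AF\,\mathbf 1_{S\setminus R}]\le d(2\theta+2\delta)p\le4d\delta p.$$
Hence
$$\mathbb E_S[(W+\tfrac\varepsilon2A)F\,\mathbf 1_R]\ge(\varepsilon/4-\delta-6d\delta)p.$$

Let $Z\subseteq R$ be the exceptional set of Lemma 3(ii). On $R\setminus Z$ we have $(W+\frac\varepsilon2A)F\le W+\varepsilon A$. On $Z$ the left side exceeds the right by at most $2A(F+1)$. By Hölder's inequality and (2),
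$$\mathbb E_S[2A(F+1)\mathbf 1_Z]\le2\|A\|_2\,\|F+1\|_4\,2^{-\ell/4}\le6a^{-C}2^{-\ell/4}\le\delta p.$$
Therefore $\mathbb E_S[(W+\varepsilon A)\mathbf 1_R]\ge(\varepsilon/4-7d\delta)p\ge\varepsilon p/8$. Since $p\ge a/2$ and $|S|\ge a^Q|V|$, outcome 1 holds.

*Case 2: $\rho>1+\tau$ or $\operatorname{pen}(G)>\delta$.* Compare $G$ with $G_s=G+s(G^*-G)$, where $s=\tau/(2M)$, so that $\zeta=s^2M$. Along this segment the second derivative of $\mathbb E\,G_s^q$ is at most $M$. By convexity, $\operatorname{pen}(G_s)\le(1-s)\operatorname{pen}(G)$. Near-optimality of $G$ gives
$$-s^2M\le sq\big(\mathbb E[G^{q-1}G^*]-\rho^q\big)+s^2M-s\,\frac{q2^q}\delta\operatorname{pen}(G).$$
Dividing by $sq\rho^{q-1}$, we obtain
$$\mathbb E[\nu^{1-1/q}G^*]\ge\rho+\frac{2^q\operatorname{pen}(G)}{\delta\rho^{q-1}}-\frac\tau2\ge1+\frac\tau2.$$
For the last step, either $\rho>1+\tau$, or $\rho\le2$ and the middle term exceeds $1$.

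Apply Lemma 4, using each $g_j$ for both coordinates of mode $j$. With probability at least $\xi/(2d)$ we move to $S'=S[j,U\setminus H_j]$, where $U$ satisfies the conclusion of that lemma. We have
$$\psi_j(U\setminus H_j)\ge(1-2/L)\,\mathbb E_{S_j}[g_j\mathbf 1_U]$$
and $|U\setminus H_j|\le|U|$. By (5),
$$\Phi(S')/\Phi(S)\ge(1-2/L)(1+\kappa)\ge1+\kappa/2.$$
No heavy index of mode $j$ remains, so $\sigma(S')\le L^4\sigma(S)\le(1+\kappa/2)^C\sigma(S)$. Outcome 2 holds. ∎

*Proof of Theorem 3.* The box $T$ in Problem 2 has $A(T)\le|V|$ by Cauchy–Schwarz, and hence $v(T)\ge\alpha^2|V|$. It follows that $\Phi(V)\ge(v(T)/|V|)^{1/\beta}\ge a$. As $\sigma(V)\le1$, the box $V$ is promising.

Outcome 2 cannot occur in all $r$ rounds, since $\Phi\le1$. By Lemma 6, a run of Algorithm 2 therefore reaches outcome 1 with probability at least $\alpha^{O(r)}=1/\operatorname{qp}(1/\alpha)$. We perform $\operatorname{qp}(1/\alpha)$ independent runs and return the best box. Finally, $\varepsilon a^{Q+1}/16\ge1/\operatorname{qp}(1/\alpha)$. ∎

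## 6 Related Work

Miettinen (2011) studied the complexity of Boolean tensor factorization. Metzler and Miettinen (2015) introduced its clustering variant and gave a PTAS for maximum-similarity rank-1 matrix decompositions, following Alon and Sudakov (1999). To resolve a gain of $\alpha|V|$, that scheme takes time exponential in $1/\alpha^2$. Theorem 3 takes quasi-polynomial time, at the price of a slack and a smaller box.

For matrices, see the surveys of Miettinen and Neumann (2020) and Parnas (2026). The exact Boolean rank is NP-hard to approximate within $n^{1-\varepsilon}$ (Chalermsook et al. 2014). Under the Exponential Time Hypothesis, computing it needs time doubly exponential in $k$ (Chandran et al. 2016). Ban et al. (2019) and Fomin et al. (2020) gave approximation schemes that keep the rank at $k$, with a doubly exponential dependence on it. The algorithms of Bringmann et al. (2017) for general $k$ and of Velingker et al. (2023) use ordinary or field arithmetic rather than Boolean.

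Tiling was introduced by Geerts et al. (2004). Feige and Seltser (1997) and Mishra et al. (2004) find nearly complete subgraphs in time exponential in the reciprocal of the allowed fraction of zeros. Kovács et al. (2021) also count covered zeros with multiplicity.

For non-negative matrices without structural assumptions, Arora et al. (2012) achieve relative error $O(\epsilon^{1/2}k^{1/4})$ when the optimum is $\epsilon$. Their algorithm keeps the rank at $k$, and its running time has a factor $2^{\operatorname{poly}(k\log(1/\epsilon))}$.

Several of our ingredients come from earlier work. The positivity and decoupling steps in Lemma 3, and their combination with density increments, are due to Kelley and Meka (2023) and Kelley, Lovett, and Meka (2024). Abboud et al. (2024) made these ideas algorithmic for explicitly given graphs. In our setting the object whose density must grow is unknown, which is why we need the convex program and Lemmas 4 and 5. Minimizing a norm to spread out a relaxed solution appears in list-decodable regression (Karmalkar et al. 2019). The alternative between independence and progress resembles global correlation rounding (Barak et al. 2011). Theorem 4 is a graph product argument in the tradition of Berman and Schnitger (1992).

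## 7 Conclusions and Future Work

We have shown that tensors of Boolean rank $k$ can be approximated in polynomial time with quasi-polynomially many components, however much their factors overlap. The same rank-1 algorithm handles tiling and non-negative factorization.

Three questions remain open. Theorem 4 concerns tiling of arbitrary inputs, so polynomially many components might still suffice when the input has Boolean rank exactly $k$. Our guarantee charges a zero once for every component that covers it, and we do not know whether the resulting factor $k$ can be avoided. Finally, replacing the convex program by a simple spectral step could lead to a practical method.

## References

- Abboud A, Fischer N, Kelley Z, Lovett S, Meka R (2024) New graph decompositions and combinatorial Boolean matrix multiplication algorithms. STOC.
- Alon N, Sudakov B (1999) On two segmentation problems. J Algorithms 33.
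- Arora S, Ge R, Kannan R, Moitra A (2012) Computing a nonnegative matrix factorization – provably. STOC.
- Ban F, Bhattiprolu V, Bringmann K, Kolev P, Lee E, Woodruff DP (2019) A PTAS for $\ell_p$-low rank approximation. SODA.
- Barak B, Raghavendra P, Steurer D (2011) Rounding semidefinite programming hierarchies via global correlation. FOCS.
- Berman P, Schnitger G (1992) On the complexity of approximating the independent set problem. Inf Comput 96.
- Bringmann K, Kolev P, Woodruff DP (2017) Approximation algorithms for $\ell_0$-low rank approximation. NIPS.
- Chalermsook P, Heydrich S, Holm E, Karrenbauer A (2014) Nearly tight approximability results for minimum biclique cover and partition. ESA.
- Chandran LS, Issac D, Karrenbauer A (2016) On the parameterized complexity of biclique cover and partition. IPEC.
- Feige U, Seltser M (1997) On the densest $k$-subgraph problem. Technical report, Weizmann Institute.
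- Fomin FV, Golovach PA, Lokshtanov D, Panolan F, Saurabh S (2020) Approximation schemes for low-rank binary matrix approximation problems. ACM Trans Algorithms 16.
- Geerts F, Goethals B, Mielikäinen T (2004) Tiling databases. Discovery Science.
- Grötschel M, Lovász L, Schrijver A (1988) Geometric Algorithms and Combinatorial Optimization. Springer.
- Karmalkar S, Klivans A, Kothari PK (2019) List-decodable linear regression. NeurIPS.
- Kelley Z, Lovett S, Meka R (2024) Explicit separations between randomized and deterministic Number-on-Forehead communication. STOC; arXiv:2308.12451.
- Kelley Z, Meka R (2023) Strong bounds for 3-progressions. FOCS.
- Kovács RÁ, Günlük O, Hauser RA (2021) Binary matrix factorisation via column generation. AAAI.
- Manurangsi P (2017) Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.
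- Metzler S, Miettinen P (2015) Clustering Boolean tensors. arXiv:1501.00696.
- Miettinen P (2011) Boolean tensor factorizations. ICDM.
- Miettinen P, Neumann S (2020) Recent developments in Boolean matrix factorization. IJCAI.
- Mishra N, Ron D, Swaminathan R (2004) A new conceptual clustering framework. Mach Learn 56.
- Neal RM (2003) Slice sampling. Ann Statist 31.
- Parnas M (2026) Mathematical and computational perspectives on the Boolean and binary rank and their relation to the real rank. arXiv:2601.13900.
- Velingker A, Vötsch M, Woodruff DP, Zhou S (2023) Fast $(1+\varepsilon)$-approximation algorithms for binary matrix factorization. ICML.
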